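\documentclass[10pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\attn}{\operatorname{attn}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\T}{\mathbf{T}}

\title{A Short Proof of the Generalization Bound\\ for Transformers in Distribution Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Zhou showed that a Transformer encoder with Gaussian attention learns a Barron functional of a distribution at the rate $m_1^{-1/2}(\log m_1)^{d+2}$. The data are $m_1$ labelled distributions on $[-1,1]^d$, each observed through $m_2$ sample points, and $m_2$ is quasi-polynomial in $m_1$.

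We give a short, self-contained proof of this theorem for the same estimator and hypothesis space. A change of variable turns Gaussians centred on a mesh into monomials, so that one Taylor polynomial replaces the theory of kernel interpolation. A regression argument applied directly to the observed empirical distributions replaces the two-stage error decomposition, and the second stage enters only through the variance of a sample mean. The proof also shows that $m_2$ of order $m_1$ suffices when the hypothesis space is given one further constraint.
\end{abstract}

\section{Introduction}

An attention layer \citep{vaswani} averages over the tokens of its input, so it can be regarded as a map on probability measures. \citet{liuzhou} used this view to study Transformers through distribution regression. Their main theorem, Theorem 5 of that paper, bounds the excess risk of a Transformer encoder trained by least squares. This paper gives a simpler proof of it.

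The data are generated in two stages. Let $\Omega=[-1,1]^d$, let $P(\Omega)$ be the set of Borel probability measures on $\Omega$, and let $\rho$ be a Borel probability measure on $P(\Omega)\times[-M,M]$. First, independent pairs $(\mu_i,y_i)$, $1\le i\le m_1$, are drawn from $\rho$. Then, given these pairs, independent points $x_{i,j}\sim\mu_i$, $1\le j\le m_{2,i}$, are drawn. The learner sees only the labels and the empirical distributions $\hat\mu_i=m_{2,i}^{-1}\sum_j\delta_{x_{i,j}}$. We write $m_2=\min_i m_{2,i}$. For a hypothesis space $\cH$, the learner outputs any measurably chosen minimizer
\begin{equation}\label{eq:erm}
\hat\varphi\in\arg\min_{\varphi\in\cH}\ \frac1{m_1}\sum_{i=1}^{m_1}\big(\varphi(\hat\mu_i)-y_i\big)^2 .
\end{equation}

Kernel ridge regression for this model was analysed by \citet{szabo}. For neural networks, \citet{shi} introduced a two-stage error decomposition, which compares the observed empirical risk with the unobserved empirical risk of the pairs $(\mu_i,y_i)$, and \citet{yu} treated convolutional networks. The proof of \citet{liuzhou}, which is the only earlier proof of their theorem that we know, follows this line. It splits the risk into five terms, bounds four of them by concentration inequalities, and integrates the resulting tail bound. The fifth term is the approximation error. Its estimate rests on three quoted results: the approximation theorem of \citet{barron}, an error bound for Gaussian kernel interpolation \citep{zhousuh}, and a bound on the inverse of the Gaussian Gram matrix \citep{zhou03}. A sequel \citep{ghost} studies a different model, linear Transformers for in-context learning, with a second-stage sample size that is cubic in the first.

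Our proof quotes none of these results. Its main tools are Cauchy's estimates and Jensen's inequality. The contributions are as follows.
\begin{itemize}
\item We construct the inner weights of the encoder by truncating a Taylor series. The same Cauchy estimate bounds both the error and the weights, and no Gram matrix appears.
\item We prove an oracle inequality without introducing the first-stage empirical risk. One exponential moment replaces the four concentration estimates. The second stage is estimated for one fixed function at a time.
\item We deduce the theorem of Liu and Zhou for every choice of its tuning constants. On a subclass of their hypothesis space, we obtain the same rate with $m_2$ linear in $m_1$.
\end{itemize}

Several ingredients are classical, and we prove them in the form needed. The link between equally spaced Gaussians and polynomials is due to \citet{platte}, who used it to study interpolation. The power series description of the Gaussian kernel space is that of \citet{steinwart}. Writing a Barron functional as an average of step functions is the idea of \citet{barron}, and sampling from such an average is Maurey's method \citep{pisier}. Bounding the variance of the excess squared loss by its mean is standard \citep{lee,gyorfi}. It is also usual to treat a whole token sequence as one covariate when the risk itself is measured on sequences; see, for example, \citet{furuya}.

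Section 2 defines the encoder and explains the change of variable. Section 3 states the results, and Section 4 discusses them. All proofs are in Section 5.

\section{Motivation and Definitions}

This section recalls the model of \citet{liuzhou} and writes the encoder in the form used in the proofs.

\subsection{Attention operator}

Fix $\alpha>0$ and let $k(x,y)=\exp(-|x-y|^2/\alpha^2)$ on $\Omega\times\Omega$. Its real reproducing kernel Hilbert space is $\cH_k$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_k$. We give $P(\Omega)$ the weak topology. This is also the topology of the kernel distance used by Liu and Zhou \citep{sriperumbudur}.

\begin{definition}
Let $f:\Omega\to\mathbb R$ be continuous with $|f|\le C_f$, and put $r=C_f>0$. The attention operator is
\[
\attn(\mu)=\int_\Omega k(x,\cdot)f(x)\,d\mu(x)\in\cH_k,\qquad \mu\in P(\Omega).
\]
\end{definition}

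Since $k(x,x)=1$, the reproducing property gives, for $a\in\cH_k$,
\begin{equation}\label{eq:basic}
\|a\|_\infty\le\|a\|_k,\qquad \|\attn(\mu)\|_k\le r,\qquad \langle a,\attn(\mu)\rangle=\int af\,d\mu .
\end{equation}

\subsection{Network structure}

For a finite set of queries $\T\subset\Omega$, write $[g]_\T=(g(t))_{t\in\T}$. Let $\sigma(u)=\max\{u,0\}$.

\begin{definition}
A Transformer encoder of width $2n$ is a function
\begin{equation}\label{eq:net}
\varphi(\mu)=c^{T}\sigma\big(A[\attn(\mu)]_\T+b\big)
=\sum_{p=1}^{2n}c_p\,\sigma\Big(\int a_pf\,d\mu+b_p\Big),
\qquad a_p:=\sum_{t\in\T}A_{p,t}\,k(\cdot,t).
\end{equation}
For $R>0$ and $n\ge2$, the hypothesis space $\cH_{R,n}$ consists of the encoders with
\[
\|c\|_1\le R\sqrt n,\qquad \|b\|_\infty\le R,\qquad |A_{p,t}|\le B_n:=R(\log n)^{-d/2}n^{R\log n}.
\]
The subclass $\cH^*_{R,n}$ is defined by the further constraint $\max_p\|a_p\|_\infty\le R/r$.
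\end{definition}

Both parameter sets are compact, so the minimum in \eqref{eq:erm} is attained.

Let $\T_q=\{-1+2j/q:0\le j\le q\}^d$ be the uniform mesh. The query set $\T=\T(n)$ is fixed in advance. We assume that, for some constant $\kappa\ge2$ and all $n\ge\kappa$,
\begin{equation}\label{eq:mesh}
|\T|\le\kappa(\log n)^d\qquad\text{and}\qquad \T\supseteq\T_q\ \text{ for some integer } q\ge\kappa^{-1}\log n .
\end{equation}
Liu and Zhou take a uniform mesh of $\lceil C_{k,d}(\log n)^d\rceil$ points, where $C_{k,d}$ depends on $d$ and $\alpha$. This satisfies \eqref{eq:mesh} with $\kappa=\kappa(d,\alpha)$, whichever way the number of points is rounded to a $d$th power.

By \eqref{eq:basic} and \eqref{eq:net}, a neuron can imitate $\langle a,\attn(\mu)\rangle$ whenever $a$ is uniformly close to a combination of Gaussians centred on the mesh. Our construction of such combinations comes from the identity
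\[
e^{-(x-j\tau)^2/2}=e^{-j^2\tau^2/2}\,e^{-x^2/2}\,(e^{\tau x})^j .
\]
Apart from the common factor $e^{-x^2/2}$, the Gaussians centred at $0,\tau,\dots,q\tau$ span the polynomials of degree at most $q$ in $e^{\tau x}$. We therefore take a Taylor polynomial in that variable.

\section{Main Results}

We state an approximation rate, an oracle inequality, and then the generalization bound. The constants $R,\cA_3,\cA_5>0$ are arbitrary, and the $\cA_j$ are numbered as in \citet{liuzhou}. Implied constants in $O(\cdot)$, and the threshold in the phrase ``for large $n$'', depend only on $C_f,C,M,d,\alpha$ and $R,\kappa,\cA_3,\cA_5$.

\begin{definition}
For $C>0$, the Barron class $\Gamma_{r,C}(\cH_k)$ consists of the real functionals $\Phi$ on the ball $\{\|g\|_k\le r\}$ that have a representation
\[
\Phi(g)=\int_{\cH_k}e^{i\langle\omega,g\rangle+i\theta(\omega)}F(d\omega)
\qquad\text{with}\qquad \int_{\cH_k}\|\omega\|_k\,F(d\omega)\le C,
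\]
where $F$ is a finite positive Borel measure and $\theta$ is real and measurable.
\end{definition}

The target functionals are
\begin{equation}\label{eq:target}
\Phi_{k,f}(\mu)=\Phi(\attn(\mu)),\qquad \Phi\in\Gamma_{r,C}(\cH_k),\quad\Phi(0)=0 .
\end{equation}

\subsection{Approximation rate}

Let $\|\cdot\|_\rho$ denote the $L^2$ norm for the marginal of $\rho$ on $P(\Omega)$.

\begin{theorem}\label{thm:approx}
For large $n$, every functional \eqref{eq:target} has an approximant $h\in\cH^*_{R,n}\subseteq\cH_{R,n}$ with $\|h-\Phi_{k,f}\|_\rho^2=O(1/n)$.
\end{theorem}

\subsection{Distribution regression with Transformers}

The risk is $\cE(\varphi)=\int(\varphi(\mu)-y)^2d\rho$ and the regression function is $\varphi_\rho(\mu)=\E[y\mid\mu]$, so that $\cE(\varphi)-\cE(\varphi_\rho)=\|\varphi-\varphi_\rho\|_\rho^2$. The final estimator is $\pi_M\hat\varphi$, where $\pi_M$ truncates values to $[-M,M]$. Let $\cN(\cH,\epsilon)$ be the least size of a subset of $\cH$ that comes within $\epsilon$ of every element of $\cH$ in the supremum norm.

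\begin{theorem}\label{thm:oracle}
Let $\cH$ be a class of bounded continuous functions on $P(\Omega)$, let $\hat\varphi$ satisfy \eqref{eq:erm}, and put
\[
\eta^2=\sup_{\varphi\in\cH}\ \max_i\ \E\big(\varphi(\hat\mu_i)-\varphi(\mu_i)\big)^2 .
\]
Then for every $h\in\cH$ and $\epsilon>0$,
\[
\E\|\pi_M\hat\varphi-\varphi_\rho\|_\rho^2\le 8\|h-\varphi_\rho\|_\rho^2+10\eta^2+24M\epsilon+\frac{128M^2\log\cN(\cH,\epsilon)}{m_1}.
\]
\end{theorem}

The supremum in $\eta$ stands outside the expectation, so $\eta$ can be bounded by a variance computation. Combining the two theorems gives the main result.

\begin{theorem}\label{thm:main}
Suppose that $\varphi_\rho$ has the form \eqref{eq:target}, and let $n=\lfloor\cA_3m_1^{1/2}\rfloor\ge2$. Assume one of the following:
\begin{enumerate}
\item[(i)] $\cH=\cH_{R,n}$ and $m_2\ge\cA_5\big(\cA_3m_1^{1/2}\big)^{8R\log(\cA_3m_1^{1/2})}$;
\item[(ii)] $\cH=\cH^*_{R,n}$ and $m_2\ge\cA_5m_1$.
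\end{enumerate}
Then the estimator \eqref{eq:erm} satisfies
\[
\E\big\{\cE(\pi_M\hat\varphi)-\cE(\varphi_\rho)\big\}\le\cA_6\,m_1^{-1/2}\Big(\log\big(\cA_3m_1^{1/2}\big)\Big)^{d+2},
\]
where $\cA_6$ depends only on $C_f,C,M,d,\alpha$ and $R,\kappa,\cA_3,\cA_5$.
\end{theorem}

\begin{remark}
Case (i) contains Theorem 5 of \citet{liuzhou}. There the tuning constants are functions of $C_f,C,M,d,\alpha$, and then so is $\cA_6$. That theorem describes the network by its number of parameters. This number is $N=2n(|\T|+2)$, which has order $m_1^{1/2}(\log(\cA_3m_1^{1/2}))^d$, and the choice of $n$ in their proof is the one above. The condition $n\ge2$ is needed for $\cH_{R,n}$ to be defined, and it holds for all $m_1$ if $\cA_3\ge2$.
\end{remark}

\section{Conclusion and Discussion}

The generalization bound follows from a Taylor expansion, an average of random neurons, and an exponential moment. The injectivity of the attention operator, the Arzel\`a--Ascoli argument and the tail bound in \citet[Theorems 1, 3 and 4]{liuzhou} are not needed for it, and we do not reprove them. Their positive lower bound on $|f|$ is not needed either.

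\subsection{Second-stage sample size}

The second-stage error depends on the functions $a_p$, and on the coefficients $A_{p,t}$ only through them. The coefficients that we construct may be large, but they cancel and leave $a_p$ bounded. The class $\cH_{R,n}$ also contains encoders without this cancellation, which is why case (i) asks for a quasi-polynomial $m_2$. The class $\cH^*_{R,n}$ excludes them. We do not claim that a linear $m_2$ suffices for $\cH_{R,n}$ itself.

\subsection{Query sets}

Since $\kappa$ is arbitrary, a mesh with any fixed positive multiple of $\log n$ points per side gives the stated rate. The construction uses the Gaussian kernel and the equal spacing of the mesh, and it retains the factor $(\log n)^d$. Theorem \ref{thm:oracle} does not depend on the kernel or on the architecture.

\section{Proof of Main Results}

\subsection{Proof of Theorem \ref{thm:approx}}

We first approximate the elements of $\cH_k$ by Gaussians centred on the mesh.

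\begin{lemma}\label{lem:mesh}
For $\kappa\ge1$ there is $K=K(d,\alpha,\kappa)$ with the following property. For every integer $q\ge K$ there is a linear map $w:\cH_k\to\mathbb R^{\T_q}$ such that, whenever $\|a\|_k\le1$, the function $\tilde a=\sum_{t\in\T_q}w_t(a)k(\cdot,t)$ satisfies
\[
\|a-\tilde a\|_\infty\le Ke^{-\kappa q},\qquad \|w(a)\|_1\le Kq^{dq}.
\]
\end{lemma}

\begin{proof}
After a translation and a dilation, we have $k(x,y)=e^{-|x-y|^2/2}$ on $\Omega=[0,\ell]^d$ and $\T_q=\{0,\tau,\dots,q\tau\}^d$, where $\ell=2\sqrt2/\alpha$ and $\tau=\ell/q$.

For multi-indices $\beta$ put $e_\beta(x)=e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$. Since $k(x,y)=\sum_\beta e_\beta(x)e_\beta(y)$, the map $k(\cdot,y)\mapsto(e_\beta(y))_\beta$ extends to a linear isometry $a\mapsto(a_\beta)_\beta$ from $\cH_k$ into the square-summable sequences. The reproducing property and the Cauchy--Schwarz inequality give
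\[
a(x)=e^{-|x|^2/2}G(x),\qquad G(z)=\sum_\beta\frac{a_\beta z^\beta}{\sqrt{\beta!}},\qquad |G(z)|\le e^{|z|^2/2}\quad(z\in\mathbb C^d),
\]
with $G$ entire. Put $\Lambda=\max\{2\ell e^\kappa,2/\ell\}$ and let $q\ge2\ell\Lambda$. Then $q\ge4$, $\tau\Lambda\le1/2$ and $\tau\ell\le1$. Change variables by
\[
v_j=\frac{e^{\tau x_j}-1}{\tau},\qquad x_j=\frac{\log(1+\tau v_j)}{\tau}\qquad(1\le j\le d).
\]
On the complex polydisc $\max_j|v_j|\le\Lambda$, the map $x(v)$ is holomorphic and $|x_j|\le2\Lambda$. By Cauchy's estimates,
\[
G(x(v))=\sum_\beta\gamma_\beta v^\beta,\qquad |\gamma_\beta|\le K_0\Lambda^{-|\beta|},\qquad K_0=e^{2d\Lambda^2}.
\]
The coefficients $\gamma_\beta$ are real and linear in $a$. Define
\[
\tilde a(x)=e^{-|x|^2/2}\sum_{\beta\in\{0,\dots,q\}^d}\gamma_\beta\,v(x)^\beta .
\]

For $x\in\Omega$ we have $0\le v_j\le2\ell\le\Lambda e^{-\kappa}$. Hence
\[
|a(x)-\tilde a(x)|\le K_0\sum_{\max_j\beta_j>q}e^{-\kappa|\beta|}\le d2^dK_0e^{-\kappa q}.
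\]
By the binomial theorem, each retained $v^\beta$ is a combination of the functions $e^{t\cdot x}$, $t\in\T_q$, whose coefficients have absolute sum $(2/\tau)^{|\beta|}\le(q\Lambda)^{|\beta|}$. Also $e^{-|x|^2/2}e^{t\cdot x}=e^{|t|^2/2}k(x,t)$. So $\tilde a$ has the required form, with
\[
\|w(a)\|_1\le e^{d\ell^2/2}K_0\sum_{\beta\in\{0,\dots,q\}^d}q^{|\beta|}\le2^de^{d\ell^2/2}K_0\,q^{dq}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\textbf{Step 1.} We write $\Phi$ as the mean of a random step function. Let $C_0=\int\|\omega\|_kF(d\omega)\le C$. If $C_0=0$, then $\Phi=0$ and we take $h=0$. Otherwise draw independently $\omega$ from $\|\omega\|_kF(d\omega)/C_0$, a uniform sign $\varsigma\in\{\pm1\}$, and a uniform $s\in[0,r]$. Put
\[
a=\varsigma\,\omega/\|\omega\|_k,\qquad \xi=-2rC_0\,\varsigma\sin\big(\varsigma\|\omega\|_ks+\theta(\omega)\big).
\]
Then $\|a\|_k=1$, $|\xi|\le2rC$, and $s$ is independent of $a$. For $\|g\|_k\le r$, integration over $s$ and $\varsigma$ gives
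\[
\E\big[\xi\,\mathbf 1\{\langle a,g\rangle>s\}\bigm|\omega\big]
=\frac{C_0}{\|\omega\|_k}\Big(\cos\big(\langle\omega,g\rangle+\theta(\omega)\big)-\cos\theta(\omega)\Big).
\]
The mean of the right side is $\Phi(g)-\Phi(0)$, because $\Phi$ is real. By \eqref{eq:basic}, therefore,
\begin{equation}\label{eq:step}
\Phi_{k,f}(\mu)=\E\Big[\xi\,\mathbf 1\Big\{\int af\,d\mu>s\Big\}\Big]\qquad(\mu\in P(\Omega)).
\end{equation}

\textbf{Step 2.} We replace the step function by two neurons. Put $\lambda=R/(2r)$ and $\delta=8r^2C/(R^2\sqrt n)$. Take $q$ from \eqref{eq:mesh}, so that $e^{-\kappa q}\le1/n$ and $q=O(\log n)$. For large $n$,
\begin{equation}\label{eq:large}
q\ge K,\qquad rKe^{-\kappa q}\le\delta\le r,\qquad \lambda Kq^{dq}\le B_n .
\end{equation}
The last inequality holds because $q\log q=O(\log n\log\log n)$, whereas $\log B_n\sim R(\log n)^2$. With $\tilde a$ from Lemma \ref{lem:mesh}, define
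\[
U(\mu)=\xi\,S\Big(\int\tilde af\,d\mu-s\Big),\qquad S(u)=\frac{\sigma(\lambda u)-\sigma(\lambda u-\lambda\delta)}{\lambda\delta}.
\]
The function $S$ rises from $0$ to $1$ on $[0,\delta]$ and is constant on either side. By \eqref{eq:large}, $|\int(a-\tilde a)f\,d\mu|\le\delta$. So $U(\mu)$ equals the integrand in \eqref{eq:step} unless $s-\int af\,d\mu\in[-2\delta,\delta]$. This event has probability at most $3\delta/r$, and on it the two differ by at most $2rC$. Thus, for every $\mu$,
\[
|\E U(\mu)-\Phi_{k,f}(\mu)|\le6C\delta,\qquad |U(\mu)|\le2rC .
\]

\textbf{Step 3.} Let $h$ be the average of $n$ independent copies of $U$. Adding squared bias and variance, and integrating over $\mu$, we get
\begin{equation}\label{eq:maurey}
\E\|h-\Phi_{k,f}\|_\rho^2\le36C^2\delta^2+\frac{4r^2C^2}{n}=O(1/n).
\end{equation}
Fix a realization that satisfies this bound. It is an encoder of width $2n$, and each row of $A$ has the form $\lambda w(a)$, extended by zero outside $\T_q$. By Lemma \ref{lem:mesh} and \eqref{eq:large},
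\[
\|c\|_1\le\frac{4rC}{\lambda\delta}=R\sqrt n,\qquad |b_p|\le\lambda(r+\delta)\le R,\qquad |A_{p,t}|\le B_n,\qquad \|a_p\|_\infty\le2\lambda=\frac Rr .
\]
Hence $h\in\cH^*_{R,n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

\begin{proof}
For a fixed bounded measurable function $\psi$ on $P(\Omega)$, put
\[
Z_i(\psi)=\big(\psi(\hat\mu_i)-y_i\big)^2-\big(\varphi_\rho(\mu_i)-y_i\big)^2,\qquad
\hat L(\psi)=\frac1{m_1}\sum_{i=1}^{m_1}Z_i(\psi),\qquad L(\psi)=\E\hat L(\psi).
\]
The $Z_i(\psi)$ are independent, and $L$ is a deterministic functional. The subtracted square does not depend on $\psi$, so $\hat\varphi$ minimizes $\hat L$ over $\cH$. Since $|y_i|\le M$, it follows that
\begin{equation}\label{eq:min}
\hat L(\pi_M\hat\varphi)\le\hat L(\hat\varphi)\le\hat L(h).
\end{equation}
Given $\mu_i$, the sample $\hat\mu_i$ is independent of $y_i$. Hence $\E[y_i\mid\mu_i,\hat\mu_i]=\varphi_\rho(\mu_i)$, and
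\[
\E Z_i(\psi)=\E\big(\psi(\hat\mu_i)-\varphi_\rho(\mu_i)\big)^2 .
\]
Now use $(u+v)^2\le2u^2+2v^2$ and the fact that truncation is $1$-Lipschitz. For all $\psi\in\cH\cup\pi_M\cH$ we obtain
\begin{equation}\label{eq:compare}
L(\psi)\le2\|\psi-\varphi_\rho\|_\rho^2+2\eta^2,\qquad \|\psi-\varphi_\rho\|_\rho^2\le2L(\psi)+2\eta^2 .
\end{equation}

Suppose that $|\psi|\le M$. Then $|Z_i|\le4M^2$ and $|Z_i|\le4M|\psi(\hat\mu_i)-\varphi_\rho(\mu_i)|$, so $\E Z_i^2\le16M^2\,\E Z_i$. Let $\nu=1/(32M^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E e^{-\nu Z_i}\le1-\tfrac\nu2\E Z_i\le e^{-\nu\E Z_i/2}.
\]
Multiplying over $i$ gives $\E\exp\big\{\tfrac{\nu m_1}{2}(L-2\hat L)(\psi)\big\}\le1$.

We may assume that $\cN(\cH,\epsilon)$ is finite. Let $\mathcal G$ be the image under $\pi_M$ of a smallest $\epsilon$-net of $\cH$. Jensen's inequality, with a maximum bounded by a sum, yields
\[
\E\max_{\psi\in\mathcal G}(L-2\hat L)(\psi)\le\frac{2\log|\mathcal G|}{\nu m_1}\le\frac{64M^2\log\cN(\cH,\epsilon)}{m_1}.
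\]
On functions bounded by $M$, both $L$ and $\hat L$ are $4M$-Lipschitz in the supremum norm. Together with \eqref{eq:min}, this gives
\[
L(\pi_M\hat\varphi)\le2\hat L(h)+12M\epsilon+\max_{\psi\in\mathcal G}(L-2\hat L)(\psi).
\]
Take expectations, and apply the first inequality of \eqref{eq:compare} to $h$ and the second to $\pi_M\hat\varphi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
We may assume that $n$ is large. Indeed, if $n$ is bounded then so is $m_1$, the logarithm in the conclusion is at least $\log2$, and the excess risk is at most $4M^2$. We apply Theorem \ref{thm:oracle} with $\epsilon=1/n$ and with $h$ from Theorem \ref{thm:approx}.

\smallskip\noindent\textbf{Covering number.}
The $N=2n(|\T|+2)$ parameters lie in $[-B_n,B_n]$, and the entries of $[\attn(\mu)]_\T$ lie in $[-r,r]$. Put $J=r|\T|+1$. The argument of each neuron is bounded by $B_nJ$. If every parameter moves by at most $\zeta$, this argument moves by at most $J\zeta$, and the encoder moves by at most $4nB_nJ\zeta$. Divide $[-B_n,B_n]^N$ into cubes of side at most $\zeta=1/(4n^2B_nJ)$, and choose an admissible parameter from each cube that contains one. Then
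\[
\log\cN(\cH,1/n)\le N\log\lceil8n^2B_n^2J\rceil=O\big(n(\log n)^{d+2}\big).
\]

\smallskip\noindent\textbf{Second stage.}
Fix an encoder $\varphi\in\cH$. Given $\mu_i$, the integral $\int a_pf\,d\hat\mu_i$ is a sample mean with expectation $\int a_pf\,d\mu_i$ and variance at most $r^2\|a_p\|_\infty^2/m_2$. Since $\sigma$ is $1$-Lipschitz, \eqref{eq:net} and the triangle inequality in $L^2$ give
\[
\E\big(\varphi(\hat\mu_i)-\varphi(\mu_i)\big)^2\le\frac{r^2R^2n}{m_2}\max_p\|a_p\|_\infty^2 .
\]
In case (i), $\|a_p\|_\infty^2\le|\T|^2B_n^2=O\big((\log n)^dn^{2R\log n}\big)$ and $m_2\ge\cA_5n^{8R\log n}$. In case (ii), $\|a_p\|_\infty\le R/r$ and $m_2\ge\cA_5n^2/\cA_3^2$. In both cases $\eta^2=O(1/n)$.

\smallskip
Theorem \ref{thm:oracle} now gives
\[
\E\big\{\cE(\pi_M\hat\varphi)-\cE(\varphi_\rho)\big\}=O\Big(\frac1n+\frac{n(\log n)^{d+2}}{m_1}\Big).
\]
Since $n\le\cA_3m_1^{1/2}\le2n$, this is the stated bound.
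\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1993)]{barron}
A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39:930--945, 1993.

\bibitem[Furuya et~al.(2026)]{furuya}
T.~Furuya, M.~V. de~Hoop, and G.~Peyr\'e. Universality and generalization of causal Transformers across context lengths. arXiv:2609.35055, 2026.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Lee et~al.(1996)]{lee}
W.~S. Lee, P.~L. Bartlett, and R.~C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. \emph{IEEE Transactions on Information Theory}, 42:2118--2132, 1996.

\bibitem[Liu and Zhou(2026a)]{liuzhou}
P.~Liu and D.-X. Zhou. Generalization analysis of Transformers in distribution regression. arXiv:2606.29256, 2026.

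\bibitem[Liu and Zhou(2026b)]{ghost}
P.~Liu and D.-X. Zhou. Ghost in the kernel: In-context learning with efficient Transformers via domain generalization. arXiv:2607.00479, 2026.

\bibitem[Pisier(1981)]{pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5. \'Ecole Polytechnique, 1981.

\bibitem[Platte and Driscoll(2005)]{platte}
R.~B. Platte and T.~A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. \emph{SIAM Journal on Numerical Analysis}, 43:750--766, 2005.

\bibitem[Shi et~al.(2023)]{shi}
Z.~Shi, Z.~Yu, and D.-X. Zhou. Learning theory of distribution regression with neural networks. arXiv:2307.03487, 2023.

\bibitem[Sriperumbudur et~al.(2010)]{sriperumbudur}
B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{Journal of Machine Learning Research}, 11:1517--1561, 2010.

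\bibitem[Steinwart et~al.(2006)]{steinwart}
I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Transactions on Information Theory}, 52:4635--4643, 2006.

\bibitem[Szab\'o et~al.(2016)]{szabo}
Z.~Szab\'o, B.~K. Sriperumbudur, B.~P\'oczos, and A.~Gretton. Learning theory for distribution regression. \emph{Journal of Machine Learning Research}, 17(152):1--40, 2016.

\bibitem[Vaswani et~al.(2017)]{vaswani}
A.~Vaswani, N.~Shazeer, N.~Parmar, J.~Uszkoreit, L.~Jones, A.~N. Gomez, \L.~Kaiser, and I.~Polosukhin. Attention is all you need. \emph{Advances in Neural Information Processing Systems}, 30, 2017.

\bibitem[Yu and Zhou(2023)]{yu}
Z.~Yu and D.-X. Zhou. Deep learning theory of distribution regression with CNNs. \emph{Advances in Computational Mathematics}, 49, 2023.

\bibitem[Zhou(2003)]{zhou03}
D.-X. Zhou. Capacity of reproducing kernel spaces in learning theory. \emph{IEEE Transactions on Information Theory}, 49:1743--1752, 2003.

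\bibitem[Zhou et~al.(2024)]{zhousuh}
T.-Y. Zhou, N.~Suh, G.~Cheng, and X.~Huo. Neural operators for nonlinear functionals on RKHS. arXiv:2403.12187, 2024.

\end{thebibliography}

\end{document}
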